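# HOW STUBBORN CAN A LEARNING MECHANISM BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning mechanism is stubborn at level γ if, whatever response it receives, it must transfer to the action just chosen at least the fraction γ of the probability of every other action. Christensen and Oommen proved that one linear two-action mechanism of this kind is ε-optimal. In this paper we determine the limits of the entire class. We allow unlimited memory and any fixed number R of actions. We assume uniform initial probabilities and a stationary binary environment with a unique best action.

For γ ≤ 1/2, the least ε for which such a mechanism can be ε-optimal in every environment is $\exp(-\mathrm{Li}_2(1/R)/(2\gamma))$, up to factors depending only on R. Here $\mathrm{Li}_2$ is the dilogarithm. The linear scheme cannot do better than γ/12. For every attainable error exponent we find the exact asymptotic minimum, as γ → 0, of the mean settling time. For levels which vary with time, we give a necessary and sufficient condition for learning with probability one to be possible. For the critical levels 1/(n+m+1), m > R, we show that each factor 1/KL in the Lai–Robbins bound is replaced by max(1, 1/KL). The mechanisms which attain these limits use estimates of the environment.

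## I. INTRODUCTION

Mathematical psychologists have long described a learner by a vector of action probabilities which is revised after every trial [2]. Engineers adopted the same description for learning automata, and asked how accurately and how quickly such a machine can find the best action [11]. In most schemes of either tradition, an action gains probability because it has succeeded.

Christensen and Oommen [3] studied a machine in which an action gains probability merely by being chosen. Their two-action Linear Reward-Reward ($L_{RR}$) scheme reinforces the chosen action after a penalty as well as after a reward. They proved that it is ε-optimal when both gains tend to zero with their ratio bounded away from one. They also observed that its expected progress per step is smaller than that of the Reward-Inaction scheme, and concluded that stubbornness has a cost. A comparison of two schemes, however, cannot tell us how much of that cost is due to stubbornness and how much to the particular updating rule.

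In this paper we treat stubbornness as a constraint, and optimize over **all** mechanisms which obey it. In the setting of Section I.1 we obtain four results.

1. **Accuracy.** For non-increasing levels, a single mechanism has in each environment an error probability within a constant factor of that of a stubborn mechanism which is *told* the best action. The factor depends on the environment but not on the levels. For arbitrary levels $\gamma_n$, error zero is attainable if and only if $\sum_n\prod_{k<n}(1-\gamma_k)=\infty$.
2. **ε-optimality.** At a constant level γ ≤ 1/2, the best worst-case excess penalty per step over a known horizon n has order $n^{-1/2}+\exp(-\mathrm{Li}_2(1/R)/(2\gamma))$. Stubbornness therefore costs only a constant factor up to an exponentially long horizon, after which no further improvement in order is possible.
3. **Speed.** As γ → 0, the least mean settling time compatible with a given error exponent is the value of an explicit control problem.
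4. **Regret.** For a natural family of levels $\gamma_n\sim a/n$, the Lai–Robbins bound [8] is attained if a < 1, and the regret is linear if a > 1. At a = 1 a different sharp constant appears.

It is known that rapid self-reinforcement can prevent learning. Lamberton, Pagès and Tarrès [9] proved this for the two-action Reward-Inaction scheme by means of an infinite product, and also gave sufficient conditions for that scheme to succeed. Mei *et al.* [10] obtained a necessary condition for general policy updates, which they call a bound on the committal rate. Our Lemma 2 is the same elementary observation. To our knowledge, the matching constructions, and the lower bounds which combine this obstruction with the statistical one, are new.

Related effects arise when the *environment* reinforces past successes [13] or withdraws neglected actions [14]. There the learner chooses freely among the available actions, although the advice of [13] to keep exploration balanced is close in spirit to ours. We also borrow the use of estimates to steer action probabilities [15], successive elimination [4], likelihood-ratio stopping with tracking of an estimated allocation [7], and Kullback-Leibler confidence intervals [6].

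The remainder of this section fixes the notation. Section II presents one updating rule and uses it to prove all four results. Section III compares them with the $L_{RR}$ scheme.

### I.1 Fundamentals

There are R ≥ 2 actions. At time n = 0, 1, … the mechanism draws an action $A_n$ from $\mathbf P(n)=(p_1(n),\dots,p_R(n))$. Action i is penalized with probability $c_i$. The vector $\mathbf P(0)$ is the uniform vector $u$, and $\mathbf P(n)$ may be any function of the earlier actions and responses.

**Definition.** Let $0<\gamma_n<1$. A mechanism is *stubborn at the levels* $(\gamma_n)$ if, after every history,

$$p_j(n+1)\le(1-\gamma_n)\,p_j(n)\qquad\text{for all } j\ne A_n. \tag{1}$$

Thus the probability of the chosen action moves at least the fraction $\gamma_n$ of the way to unity. For R = 2 this property is equivalent to (1). The $L_{RR}$ scheme is stubborn at a constant level equal to its gain on a penalty.

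Let $\mathcal E$ be the set of $c\in(0,1)^R$ with a unique smallest coordinate $c_b$. Put $\Delta_j=c_j-c_b$ and $\Delta=\min_{j\neq b}\Delta_j$. Let $N_i(n)$ count the choices of i before time n. We write kl for the Kullback-Leibler divergence between Bernoulli laws.

We may suppose that the response to the k-th choice of each action is drawn in advance, and we call this array the *table*. Let $\hat c_{i,k}$ be the mean of the first k responses for i, with $\hat c_{i,0}=1/2$, and let $\hat c_i(n)=\hat c_{i,N_i(n)}$. Unless stated otherwise, conditioning on the past includes conditioning on the whole table. The conditional law of $A_n$ is still $\mathbf P(n)$. We shall often use Hoeffding's maximal inequality,

$$\Pr\Big[\sup_{k\ge m}|\hat c_{i,k}-c_i|\ge\zeta\Big]\le 2e^{-2m\zeta^2}. \tag{2}$$

Ties are broken by index. The letter C denotes a positive constant which may change from line to line.

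### I.2 Learning Criteria

Let $M(n)=\sum_ic_ip_i(n)$. The *error probability* and the *regret* are

$$\mathrm{err}(c)=1-\Pr[p_b(n)\to1],\qquad \mathrm{Reg}_n(c)=\sum_{k<n}(E[M(k)]-c_b)=\sum_j\Delta_jE[N_j(n)].$$

The best degree of ε-optimality at the constant level γ is

$$\varepsilon^*(\gamma)=\inf\ \sup_{c\in\mathcal E}\ \limsup_{n\to\infty}\,(E[M(n)]-c_b),$$

where the infimum is over all mechanisms stubborn at that level. The *settling time* τ is the least n such that $A_k=A_n$ for all k ≥ n.

A mechanism is *consistent* if $\mathrm{Reg}_n(c)=o(n^\zeta)$ for all ζ > 0 and all $c\in\mathcal E$. Lai and Robbins [8] proved that every consistent mechanism satisfies

$$\liminf_{n}\ E[N_j(n)]/\ln n\ \ge\ 1/\mathrm{kl}(c_j,c_b)\qquad(j\ne b). \tag{3}$$

### I.3 Note on the Dilogarithm

Define

$$\Gamma_n=\prod_{k<n}(1-\gamma_k),\qquad Q_g(x)=\prod_{0\le r<g}(1-x\Gamma_r),\qquad Q=Q_\infty,\qquad q=Q(1/R).$$

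Then q > 0 if and only if $\sum\Gamma_n<\infty$. The dilogarithm is $\mathrm{Li}_2(x)=\sum_{k\ge1}x^k/k^2$. In particular, $\mathrm{Li}_2(1/2)=\pi^2/12-(\ln2)^2/2=0.5822\ldots$

**Lemma 1**

Let $\gamma_n=\gamma\le1/2$ and $0\le x\le1/2$. Then

$$\tfrac12e^{-\mathrm{Li}_2(x)/\gamma}\le Q(x)\le2e^{-\mathrm{Li}_2(x)/\gamma}, \tag{4}$$

$$Q_g(x)\le e^{-x\sqrt g/2}\ \text{ if } g\le\gamma^{-2},\qquad Q_g(x)\le2Q(x)\ \text{ if } g\ge\gamma^{-2}. \tag{5}$$

**Proof :**

Let $h=-\ln(1-\gamma)$, so that $1/\gamma-1\le1/h\le1/\gamma$. The decreasing function $-\ln(1-xe^{-ht})$ has integral $\mathrm{Li}_2(x)/h$ over t ≥ 0. Its sum over the integers t ≥ 0 is $-\ln Q(x)$, and exceeds the integral by an amount between 0 and ln 2. Since $\mathrm{Li}_2(1/2)<\ln 2$, this gives (4).

If $1\le g\le\gamma^{-2}$, put $k=\lceil\sqrt g\rceil$. Then $\sum_{r<g}\Gamma_r\ge\sum_{r<k}(1-\gamma r)\ge k/2$. If $g\ge\gamma^{-2}$, then $\ln(Q_g(x)/Q(x))\le\sum_{r\ge g}\Gamma_r\le\gamma^{-1}e^{-1/\gamma}<\ln2$. These give (5). •••

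## II. A RESTORING LEARNING MECHANISM

The danger facing a stubborn mechanism is that an action which has been overlooked for a while may be overlooked for ever.

**Lemma 2**

Consider any stubborn mechanism. Given the past at a stopping time with finite value s, the probability that j is not chosen at any of the times $s,\dots,s+g-1$ is at least $\prod_{r<g}(1-p_j(s)\Gamma_{s+r}/\Gamma_s)$. Here g may be infinite.

**Proof :**

Until j is chosen, (1) gives $p_j(s+r)\le p_j(s)\Gamma_{s+r}/\Gamma_s$. •••

### II.1 The Actual Learning Mechanism

The mechanism maintains a *target* $w(n)$. This is a probability vector computed from the history before time n, with $w(0)=u$. The *restoring rule* is

$$p_j(n+1)=\min\{(1-\gamma_n)p_j(n),\ w_j(n+1)\}\quad(j\ne A_n), \tag{6}$$

and the chosen action receives the remainder. The rule obeys (1) for every choice of targets. Its purpose is that a single choice of an action repairs all the decay which that action has suffered.

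A *wait* for j begins at time 0 and immediately after each choice of j. Its length is the number of instants, possibly zero or infinite, which pass before j is next chosen.

**Lemma 3**

Under (6) the following hold.

(a) If $A_n=j$, then $p_j(n+1)\ge w_j(n+1)$. Otherwise $p_j(n+1)\le w_j(n+1)$.

(b) Suppose that $p_j(s)\ge\varphi_s$, that $w_j(k)\ge\varphi_k$ for s < k ≤ n, and that $\varphi_k/\Gamma_k$ is non-increasing. Then $p_j(n)\ge\varphi_n$.

(c) Let the levels be non-increasing. Let a wait for j begin at a stopping time, and let x be determined by the past at that time. The conditional probability that the wait has length at least g, with $w_j\ge x$ at its first g instants, is at most $Q_g(x)$.

**Proof :**

Each unchosen action receives at most its target, which gives (a). Hence $p_j(k+1)\ge\min\{(1-\gamma_k)p_j(k),w_j(k+1)\}$ whether or not j is chosen, and (b) follows by induction.

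In (c), let the wait begin at s. As long as the targets are at least x, parts (a) and (b) give $p_j(s+r)\ge x\Gamma_{s+r}/\Gamma_s\ge x\Gamma_r$. Multiplying the conditional probabilities proves (c). •••

### II.2 Theoretical Properties of Stubborn Learning

A mechanism which is told b can use (6) with its whole target on b, and its error is then exactly q. We first show that ignorance of b costs only a constant factor.

**Theorem I**

(i) Every stubborn mechanism has $\mathrm{err}(c)\ge q$ for every $c\in\mathcal E$.

(ii) If $\sum\Gamma_n=\infty$, some stubborn mechanism has $\mathrm{err}(c)=0$ for every $c\in\mathcal E$.

(iii) If $\sum\Gamma_n<\infty$ and the levels are non-increasing, some stubborn mechanism has $\mathrm{err}(c)\le Cq$ for every $c\in\mathcal E$, where C depends only on R and Δ.

**Proof :**

(i) By Lemma 2, b is never chosen with probability at least q.

(ii) Let $\varphi_n=\Gamma_n/(R\sum_{k\le n}\Gamma_k)$. This sequence decreases to zero, and $\sum\varphi_n=\infty$ by the Abel-Dini theorem. Call the action with the least $\hat c_i(n)$ the leader. Give every other action the target $\varphi_n$, and give the leader the rest. By Lemma 3(b), $p_j(n)\ge\varphi_n$ for all j and n. Almost surely, therefore, every action is chosen infinitely often, and b is eventually always the leader.

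Put $Y_n=1-p_b(n)$. If b leads at time n+1, then $p_b(n)\le1-(R-1)\varphi_n\le w_b(n+1)$, and (6) gives

$$Y_{n+1}\le(1-\gamma_n)Y_n+\gamma_n\mathbf 1\{A_n\ne b\}.$$

The right side is non-negative and has conditional mean $Y_n$. So for each m, the process $Y_n\mathbf 1\{b\text{ leads throughout }(m,n]\}$, n ≥ m, is a non-negative supermartingale. Hence $Y_n$ converges almost surely. Immediately after each sufficiently late choice of b we have $Y_n\le R\varphi_n$, so the limit is zero.

(iii) Let $H=-\ln q$. Let $s_j(n)$ be the largest $\sqrt k$ such that, for some i,

$$k\le\min(N_i(n),N_j(n))\quad\text{and}\quad\hat c_{i,k}<\hat c_{j,k},$$

with $s_j(n)=0$ if there is no such k. It is non-decreasing in n. Take $w_j(n)$ proportional to $(1-s_j(n)/H)^+$, and take $w(n)=u$ if all these weights vanish.

Let K ≥ 1 be least such that $|\hat c_{i,k}-c_i|<\Delta/2$ for all i and all k ≥ K. We claim that the error probability given the table is at most $10R^3e^{5\sqrt K}q$. This suffices, because (2) gives $\Pr[K>k]\le2Re^{-k\Delta^2/2}$. The claim is trivial if $\sqrt K>H/2$, so assume that $a=\sqrt K/H\le1/2$.

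For $0\le z\le1$ put $x_z=(1-2a+z/R)/R\in[0,3/4]$. We always have $s_b<\sqrt K$. Therefore, once $s_j\ge zH$ for some j ≠ b, we have for ever after

$$w_b\ge(1-a)/(R-z)\ge x_z.$$

The function $F=-\ln Q$ is convex. Termwise comparison gives $H\le F'(1/R)/R\le2H$. The tangent at 1/R then yields

$$Q(x_z)\le q\exp(4\sqrt K-zH/R). \tag{7}$$

Call n a *departure to j* if $A_{n-1}=b$ and $A_n=j\ne b$. At the k-th departure to j we have $\min(N_b,N_j)\ge k-1$. We also have $w_j>0$, by Lemma 3(a). So either k−1 < K or $\sqrt{k-1}\le s_j<H$, and in both cases $k<H^2+1$. There are thus finitely many departures. If b is chosen infinitely often, it is eventually the only action chosen, and $p_b(n)\to1$ because $\Gamma_n\to0$.

It remains to bound the probability that b is chosen finitely often. It is never chosen with probability at most $Q(x_0)$. Before the r-th departure, some j has received at least $k=\lfloor(r-1)/R\rfloor$ departures. Hence $s_j\ge zH$ with $z=(\sqrt k-\sqrt K)^+/H\le1$. By Lemma 3(a),(b) and (7), the conditional probability that b is never chosen after this departure is at most

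$$Q(x_z)/(1-x_z)\le4q\exp(5\sqrt K-\sqrt k/R).$$

Each k arises from R values of r, and $\sum_{k\ge0}e^{-\sqrt k/R}\le1+2R^2$. Since $1+4R(1+2R^2)\le10R^3$, the claim follows. •••

At a constant level, (4) shows that the best error exponent is $\mathrm{Li}_2(1/R)$, *whatever the environment*. The constant C, however, grows as Δ decreases. Our main theorem determines what can be guaranteed in all environments at once.

**Theorem II**

Let $\gamma_n=\gamma\le1/2$. Up to factors depending only on R,

$$\varepsilon^*(\gamma)\asymp e^{-\mathrm{Li}_2(1/R)/(2\gamma)},$$

and for every n ≥ 1,

$$\inf\ \sup_{c\in\mathcal E}\ \mathrm{Reg}_n(c)\ \asymp\ \sqrt n+n\,e^{-\mathrm{Li}_2(1/R)/(2\gamma)}.$$

The infimum is over mechanisms stubborn at level γ, which may depend on n.

**Proof :**

By (4) we may replace the exponential by $\sqrt q$. All constants in this proof depend only on R.

*Step 1: no mechanism can keep all its actions alive for much longer than 1/q.* Let σ be the first time at which $\min_jp_j\le\gamma$. We show that, in any environment,

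$$E[\sigma]\le4R^2/q. \tag{8}$$

Divide [0, σ) into consecutive blocks. A block is *central* if $\min_jp_j\ge1/(2R)$ at its start, and *peripheral* otherwise. A block ends as soon as every action has been chosen in it, or σ is reached. A central block also ends as soon as $\min_jp_j<1/(2R)$.

At each step of a central block, an action new to the block is chosen with probability at least 1/(2R). So its conditional mean length is at most $2R^2$. Similarly, that of a peripheral block is at most R/γ.

Consider the least probable action at the start of a block. If it is never chosen again, the block is the last of its kind. By Lemma 2 this has conditional probability at least q for a central block, and at least $Q(1/(2R))\ge\sqrt q$ for a peripheral one. The mean numbers of blocks of the two kinds are therefore at most $1/q$ and $1/\sqrt q$. Thus

$$E[\sigma]\le2R^2/q+R/(\gamma\sqrt q).$$

Since $\sqrt q\le e^{-1/(2R\gamma)}\le2R\gamma$, we obtain (8).

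*Step 2: the lower bounds.* Let $c^0=(1/2,\dots,1/2)$. For an integer m ≥ 1, let $c^j$ be obtained from $c^0$ by lowering coordinate j by $\Delta=1/(8R\sqrt m)$. The laws of the first m interactions under $c^0$ and $c^j$ have divergence at most $4m\Delta^2$. By Pinsker's inequality, their total variation distance is at most 1/(4R).

Take $m=\lceil8R^2/q\rceil$. By (8), for some j the event $\{\sigma\le m,\ p_j(\sigma)\le\gamma\}$ has probability at least 1/(2R) under $c^0$. It therefore has probability at least 1/(4R) under $c^j$. On this event, j is never chosen again with conditional probability at least $Q(\gamma)\ge e^{-2}$. Hence, in $c^j$,

$$E[M(n)]-c_b\ge\Delta e^{-2}/(4R)\ge\sqrt q/C\qquad\text{for all } n\ge m.$$

This bounds $\varepsilon^*(\gamma)$ from below, and gives $\mathrm{Reg}_n\ge n\sqrt q/C$ for $n\ge2\lceil8R^2/q\rceil$.

The remaining bound is classical [1]. Take m = n, and choose j with $E[N_j(n)]\le n/2$ under $c^0$. Under $c^j$ this mean is at most 3n/4, so $\mathrm{Reg}_n\ge\sqrt n/C$. For $n<2\lceil8R^2/q\rceil$ we also have $\sqrt n\ge n\sqrt q/C$, which completes the lower bound.

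*Step 3: the mechanism.* Fix $\varepsilon\in[\sqrt q,1]$. We shall achieve, for all c and n,

$$\mathrm{Reg}_n(c)\le C(1/\varepsilon+n\varepsilon),\qquad\limsup_n\,(E[M(n)]-c_b)\le C\varepsilon. \tag{9}$$

The choices $\varepsilon=\max(\sqrt q,n^{-1/2})$ and $\varepsilon=\sqrt q$ then finish the proof.

For $0\le k\le K=\lfloor\log_2(1/\varepsilon)\rfloor$ put

$$\varepsilon_k=2^{-k},\qquad r_k=\varepsilon_k/\varepsilon\ge1,\qquad t_k=\lceil4\varepsilon_k^{-2}r_k^{1/2}\rceil=\lceil4\varepsilon^{-2}r_k^{-3/2}\rceil.$$

Set $t_{K+1}=\infty$, and note that $t_{k+1}\ge2t_k$. The target is uniform on a set of survivors, which is initially the set $S_0$ of all actions. At time $t_k$ the set $S_k$ is replaced by

$$S_{k+1}=\{j\in S_k:\ \hat c_j(t_k)\le\min_{i\in S_k}\hat c_i(t_k)+\varepsilon_k\}.$$

A survivor always has target at least 1/R. Call stage k *good* if both of the following hold:

- (A) $|\hat c_j(t_k)-c_j|\le\varepsilon_k/2$ for all $j\in S_k$.
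- (B) Every $j\in S_{k+1}$ is chosen during $[t_k,2t_k)$.

If (B) fails, some wait which begins by time $t_k$ has length at least $t_k$ while its action survives. By Lemma 3(c) and (5), this has probability at most

$$R(t_k+1)Q_{t_k}(1/R)\le C(t_kq+t_k^{-3}).$$

For (A), fix j. Let $W_l$ count the instants of the l-th wait for j at which j survives, with $W_l=0$ if that wait never begins. Put $W'_l=W_l$ if $W_l<\gamma^{-2}$, and $W'_l=0$ otherwise. Condition on the past at the start of the wait. By Lemma 3(c) and (5), $\Pr[W_l\ne W_l']\le2q$, and the sixth moment of $W'_l$ is at most C. Let the constant a bound the conditional mean of $1+W'_l$, and put $m=\lfloor t_k/(2a)\rfloor$.

If $j\in S_k$ and $N_j(t_k)<m$, then $\sum_{l\le m}(1+W_l)\ge t_k$. In that case either some $W_l\ne W'_l$ with l ≤ m, or the martingale obtained by centring $\sum_{l\le m}W'_l$ is at least $t_k/2$. By Burkholder's inequality this martingale has sixth moment at most $Cm^3$. The probability is thus again at most $C(t_kq+t_k^{-3})$. Adding the bound (2), and using $q\le\varepsilon^2$ and $t_k\ge\sqrt{r_k}$, we obtain

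$$\Pr[\text{stage }k\text{ is not good}]\le C\big(t_kq+t_k^{-3}+e^{-\sqrt{r_k}/C}\big)\le Cr_k^{-3/2}.$$

Suppose that stages 0, …, k are good. Then $b\in S_{k+1}$, and every $j\in S_{k+1}$ has $\Delta_j\le2\varepsilon_k$. By (B) and (6), all other actions have probability zero from time $2t_k$ onwards. Splitting according to the first stage which is not good, we find for $2t_k\le n<2t_{k+1}$ that

$$E[M(n)]-c_b\le2\varepsilon_k+C\sum_{l\le k}\varepsilon_lr_l^{-3/2}\le2\varepsilon_k+C\varepsilon.$$

Finally, $\varepsilon_K<2\varepsilon$ and $\sum_{k\le K}\varepsilon_kt_k\le5\varepsilon^{-1}\sum_{k\le K}r_k^{-1/2}\le C/\varepsilon$. Summing over time gives (9). •••

We turn next to speed, for which some definitions are needed.

**Definitions**

(i) *Evidence.* For $x\in[0,\infty)^R$ and $\nu\in[0,1]^R$, let

$$I_j(x,\nu)=\inf\Big\{\sum_ix_i\,\mathrm{kl}(\nu_i,\lambda_i):\ \lambda\in(0,1)^R,\ \lambda_j=\min_i\lambda_i\Big\}.$$

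This function is non-decreasing, homogeneous and superadditive in x. It vanishes if $\nu_j=\min_i\nu_i$, and otherwise $I_j(u,\nu)>0$. It is Lipschitz in (x, ν) for x bounded and $\nu\in[\delta,1-\delta]^R$, δ > 0, since λ may then be clipped to the same cube.

(ii) *Admissible paths.* Let $0<\beta\le\mathrm{Li}_2(1/R)$. Let ℓ be the inverse function of $\mathrm{Li}_2$, with ℓ(y) = 0 for y ≤ 0. A Lipschitz path x(t) with x(0) = 0 is *admissible* for c if, for almost all t, $x'(t)$ is a probability vector and

$$x_j'(t)\ge\ell\big(\beta-I_j(x(t),c)\big)\qquad\text{for all } j. \tag{10}$$

The velocity u always satisfies (10). The *duration* of the path is the first t at which $I_j(x(t),c)\ge\beta$ for all j ≠ b. Let $T(\beta,c)<\infty$ be the infimum of the durations.

(iii) *Exponent.* Consider a family of mechanisms, one for each small constant level γ. It *has exponent β* if $\limsup_{\gamma\to0}\gamma\ln\mathrm{err}(c)\le-\beta$ for every $c\in\mathcal E$. By Theorem I and (4), no exponent exceeds $\mathrm{Li}_2(1/R)$.

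Condition (10) says that an action may be neglected only to the extent that evidence has already accumulated against it.

**Theorem III**

Let $0<\beta\le\mathrm{Li}_2(1/R)$.

(i) For every family with exponent β, every $c\in\mathcal E$ and every $t<T(\beta,c)$, we have $\Pr[\gamma\tau\le t]\to0$ as γ → 0.

(ii) There is a family with exponent β such that $\gamma E[\tau]\to T(\beta,c)$ for every $c\in\mathcal E$.

**Proof :**

(i) Fix t ≥ 0 and η > 0, and let $m=\lfloor(t+1)/\gamma\rfloor$. We claim that, with probability tending to one under c,

$$p_j(n)\ge\ell\big(\beta-\eta-I_j(\gamma N(n),c)\big)\qquad\text{for all } j\text{ and all } n\le m. \tag{11}$$

In this argument the past means the observed history only. Fix $\lambda\in\mathcal E$ with best action j, and put $D(x)=\sum_ix_i\mathrm{kl}(c_i,\lambda_i)$. Let σ be the first n at which

$$\mathrm{Li}_2(p_j(n))+D(\gamma N(n))<\beta-\eta/2.$$

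Let $\Lambda_n$ be the log-likelihood ratio of c to λ. Under c, $\Lambda_n-D(N(n))$ is a martingale with bounded increments. By Doob's inequality, the event

$$B=\{\sigma\le m,\ \gamma\Lambda_\sigma\le D(\gamma N(\sigma))+\eta/4\}$$

has probability $\Pr_c[\sigma\le m]-o(1)$. On B we have $p_j(\sigma)\le1/R$. Lemma 2 and (4) give

$$\mathrm{err}(\lambda)\ge E_\lambda[\mathbf 1_BQ(p_j(\sigma))]=E_c[\mathbf 1_Be^{-\Lambda_\sigma}Q(p_j(\sigma))]\ge\tfrac12\Pr\nolimits_c[B]\,e^{-(\beta-\eta/4)/\gamma}.$$

Since the family has exponent β, it follows that $\Pr_c[\sigma\le m]\to0$. On the compact set $\sum x_i\le t+1$, the minimum of finitely many such functions D approximates $I_j(\cdot,c)$ within η/2. This proves (11).

Doob's inequality also shows that, with probability tending to one,

$$\gamma\Big|N_j(n)-\sum_{k<n}p_j(k)\Big|\le\eta\qquad\text{for all } j\text{ and all } n\le m. \tag{12}$$

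Suppose that $\Pr[\gamma\tau\le t]$ does not tend to zero. We can then select sequences γ → 0 and η → 0, and sample paths which satisfy (11) and (12) and settle on one fixed action by time t/γ. By the Arzelà-Ascoli theorem, a subsequence of the interpolated paths $s\mapsto\gamma N(s/\gamma)$ converges uniformly on [0, t+1] to a path x. Summing (11) over intervals and using (12) shows that x satisfies (10). Extend it with velocity u.

Only one coordinate of x grows on [t, t+1]. That coordinate is b, because $x_b'\ge\ell(\beta)>0$. For j ≠ b, (10) and continuity now force $I_j(x(t),c)\ge\beta$. Thus $T(\beta,c)\le t$, which proves (i).

(ii) *The mechanism.* Let γ be small, and put

$$\eta=\gamma^{0.1},\qquad\kappa=\gamma^{0.2},\qquad n_0=\lceil\eta/\gamma\rceil,\qquad g=\lceil\gamma^{-2}\rceil,\qquad m=g^2.$$

Let $Z_j(n)=I_j(\gamma N(n),\hat c(n))$. Call a target *safe* at time n if $w_j\ge\ell(\beta-Z_j(n))$ for all j. The target u is always safe.

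Before time $n_0$ use the target u. Let $\nu=\hat c(n_0)$. If $\nu\in\mathcal E$, choose a path x admissible for ν with duration at most $T(\beta,\nu)+\kappa$. Otherwise let x(t) = tu. For $n\ge n_0$ put $s=\gamma(n-n_0)$. The *planned* target is

$$\tilde w(n)=(1-\kappa)\,\frac{x(s+\kappa)-x(s)}{\kappa}+\kappa u.$$

Use it if it is safe, and use u otherwise.

Let σ be the first time in $[n_0,m]$ at which some action J satisfies $Z_j\ge\beta$ for all j ≠ J. If there is no such time, let σ = m, and let J have the least estimate among the actions chosen at least g times. From time σ onwards, place the whole target on J.

*Accuracy.* Let $Z^*=\sum_i\max_{k\le m}k\,\mathrm{kl}(\hat c_{i,k},c_i)$, which is a function of the table. Each possible value v of $\hat c_{i,k}$ has probability at most $e^{-k\,\mathrm{kl}(v,c_i)}$. Hence $E[e^{Z^*}]\le(m+1)^{2R}$.

For n ≤ m we have $Z_b(n)\le\gamma Z^*$. So $w_b\ge y=\ell(\beta-\gamma Z^*)$ before σ, and also afterwards if J = b. Consider three events:

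- $\gamma Z^*\ge\beta$. This has probability at most $(m+1)^{2R}e^{-\beta/\gamma}$.
- A wait for b which begins by time m has length at least g, with $w_b\ge y$ at its first g instants. By Lemma 3(c), (4) and (5), this has probability at most $(m+1)E[Q_g(y)]\le4(m+1)^{2R+1}e^{-\beta/\gamma}$.
- $|\hat c_{i,k}-c_i|\ge\Delta/2$ for some i and some k ≥ g. This has probability at most $2Re^{-g\Delta^2/2}$.

Suppose that none of them occurs. If J is selected by the test, then J = b because $Z_b<\beta$. Otherwise $N_b(m)\ge g$, and again J = b. The wait in progress at σ is then finite, and after it $p_b=1$ for ever. So the family has exponent β.

*Speed.* We first note that

$$\limsup_{\nu\to c}T(\beta,\nu)\le T(\beta,c). \tag{13}$$

Indeed, let x be admissible for c with duration t, and let ζ > 0. For ν close to c, superadditivity and continuity give $I_j(\zeta u+x(s),\nu)\ge I_j(x(s),c)$ for all j and all s ≤ t. Move with velocity u for time ζ, then follow the velocities of x for time t, and then use u again. This path is admissible for ν and has duration at most t+ζ.

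Next, if J is never chosen from σ onwards, then $A_\sigma$ is repeated for ever and τ ≤ σ. If J is first chosen at σ+r, then τ ≤ σ+r, and by (1) this has probability at most $(1-\gamma)^r$. So $E[\tau^2]$ is bounded by a power of 1/γ. By the Cauchy-Schwarz inequality and part (i), it suffices to prove that $\gamma\tau\le T(\beta,c)+o(1)$ outside an event whose probability is smaller than every power of γ.

Put $n^*=(T(\beta,c)+1)/\gamma$ and $g_1=\lceil\gamma^{-1/2}\rceil$. By (2), Azuma's inequality and Lemma 3(c), the following hold outside such an event:

- $|\hat c_{i,k}-c_i|\le\kappa$ for all i and all $k\ge n_0/(2R)$.
- The left side of (12) is at most κ for all j and all $n\le n^*$.
- No wait which begins by $n^*$ has length at least $g_1$ with the target of its action at least κ/R at its first $g_1$ instants.

Assume these, and note that all targets before σ are at least κ/R. Let $n_0\le n\le\min(\sigma,n^*)$, and suppose inductively that the planned targets were used on $[n_0,n)$.

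The planned targets change by at most γ/κ per step. Lemma 3(a),(b) therefore give $p_j(k)\ge w_j(k)-O(\kappa)$ for all j and k < n, except at the $g_1$ instants starting at $n_0$. Both vectors sum to one, so they differ by O(κ). Summing over k, we get

$$\gamma N(n)=\eta u+x(s+\kappa)+O(\kappa).$$

The case $n=n_0$ shows that $N_i(n_0)\ge n_0/(2R)$. Hence ν and $\hat c(n)$ are within κ of c, and both have best action b. Since κ = o(η), for j ≠ b and small γ we have

$$Z_j(n)\ge I_j(x(s+\kappa),\nu)+\eta I_j(u,\nu)-O(\kappa)\ge I_j(x(s+\kappa),\nu). \tag{14}$$

For j = b, the first and last terms of (14) are both zero. By (10) and monotonicity, $\tilde w_j(n)\ge\ell(\beta-I_j(x(s+\kappa),\nu))$. So $\tilde w(n)$ is safe, and the induction continues.

By (14), the test selects b no later than the time at which s+κ reaches the duration of x. By (13) this precedes $n^*$, and $\gamma\sigma\le T(\beta,c)+o(1)$. Finally, b is chosen within $g_1$ further steps, so $\tau\le\sigma+g_1$. •••

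We now let the stubbornness fade with time, and ask when learning can be fully efficient.

**Theorem IV**

Let $\Gamma_n=(1+n/m)^{-a}$ with a, m > 0, so that $\gamma_n\sim a/n$. For a = 1 this means $\gamma_n=1/(n+m+1)$. Each statement below holds for all $c\in\mathcal E$, with mechanisms that do not depend on c.

(i) If a < 1, some stubborn mechanism attains the Lai–Robbins bound:

$$\mathrm{Reg}_n(c)/\ln n\to\sum_{j\ne b}\Delta_j/\mathrm{kl}(c_j,c_b).$$

(ii) If a = 1 and m > R, some stubborn mechanism has

$$\mathrm{Reg}_n(c)/\ln n\to\sum_{j\ne b}\Delta_j\max\{1,\ 1/\mathrm{kl}(c_j,c_b)\},$$

and no consistent stubborn mechanism has a smaller lower limit.

(iii) If a = 1, the least possible order of the regret is $\ln n$ for m = R, and $n^{1-m/R}$ for m < R.

(iv) If a > 1, every stubborn mechanism has regret of order n.

**Proof :**

Constants may now depend on a, m, R and c.

*Lower bounds.* By Lemma 2, $\Pr[A_n\ne b]\ge Q_{n+1}(1/R)$. This is at least $n^{-m/R}/C$ if a = 1, and at least q > 0 if a > 1. The lower bounds in (iii) and (iv) follow.

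For (ii), suppose that $(s+m)p_j(s)=\theta<1$ after some history of length s which has positive probability. That history also has positive probability in an environment of $\mathcal E$ whose best action is j. There Lemma 2 gives $\Pr[A_n\ne j]\ge n^{-\theta}/C$ for large n, which contradicts consistency. A consistent mechanism therefore always has $p_j(n)\ge1/(n+m)$, and so $E[N_j(n)]\ge\ln n-O(1)$. Together with (3), this is the required bound.

*The mechanism.* Let a ≤ 1. Put $\psi_n=\ln(n+e)$, $f(n)=\psi_n+\sqrt{\psi_n}$ and $\rho_n=\sqrt{\Gamma_n}/R$. Put $\varphi_n=\theta_n/(n+m)$, where

$$\theta_n=\frac{m}{R\psi_n}\ \text{ in (i)},\qquad\theta_n=1+\frac{m/R-1}{\psi_n}\ \text{ in (ii)},\qquad\theta_n=\frac mR\ \text{ in (iii)}.$$

In each case $\varphi_0=1/R$, the ratio $\varphi_n/\Gamma_n$ is non-increasing, and $\varphi_n\le\rho_n\le1/R$. Let $\theta_\infty=\lim\theta_n$.

Associate with j the interval $\{y:N_j(n)\,\mathrm{kl}(\hat c_j(n),y)\le f(n)\}$, which is [0, 1] if $N_j(n)=0$. The *leader* is the action whose interval has the smallest right endpoint. Another action is *dormant* if its interval lies strictly to the right of the leader's, and *active* otherwise. Dormant actions have target $\varphi_n$, active ones have target $\rho_n$, and the leader has the rest. By Lemma 3(b), $p_j(n)\ge\varphi_n$ always.

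*The best action is chosen regularly.* We use the following inequality [5] (see also [6]). For z > 1 and n ≥ 2,

$$\Pr[\,k\,\mathrm{kl}(\hat c_{i,k},c_i)\ge z\text{ for some }k\le n\,]\le2e\lceil z\ln n\rceil e^{-z}.$$

Let L be least such that $k\,\mathrm{kl}(\hat c_{i,k},c_i)\le f(n)$ for all i, all n ≥ L and all k ≤ n. It is a function of the table. Summing the inequality over dyadic ranges gives $\Pr[L>n]\le Cn^{-1}e^{-\sqrt{\psi_n}/2}$. Hence $E[(L+1)\psi_L^r]<\infty$ for every r.

From time L onwards each interval contains its $c_i$. So b is not dormant, and $w_b(n)\ge\rho_n$. Let n ≥ s ≥ L and $x\le\min(p_b(s),\rho_s)$. Since $\rho_k/\Gamma_k$ increases, Lemma 3(b) gives $p_b(k)\ge x\Gamma_k/\Gamma_s$ for k ≥ s. Thus, given the past at s,

$$\Pr[b\text{ is not chosen in }[s,n)]\le\exp\Big(-x(s+m)\int_1^{(n+m)/(s+m)}y^{-a}\,dy\Big). \tag{15}$$

Let U be the first time, from L onwards, at which b is chosen. Apply (15) with s = L and $x=\varphi_L$. Given the table, the mean of U is at most $C(L+1)\psi_L^{1/(1-a)}$ in case (i), and at most $C(L+1)\psi_L$ in case (ii). So $E[U]<\infty$ in both cases. In case (iii) we get $\Pr[U\ge n]\le Cn^{-m/R}$.

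Fix $0<\zeta<\Delta/3$. Let $G_n$ be the event that

- L ≤ n/8,
- every $\lceil n^{3/4}\rceil$ consecutive instants of [n/4, n) contain a choice of b, and
- $|\hat c_{b,k}-c_b|\le\zeta/2$ for all $k\ge n^{1/5}$.

This event is determined by the past at time n. The last condition fails with probability $O(n^{-2})$, by (2). If one of the first two fails, then one of the following occurs.

(α) U ≥ n/8.

(β) A wait for b begins at some $s\in[L,n/8+1]$ and is still running at n/4. Apply (15) with $x=\rho_s$, noting that $(s+m)\rho_s\ge\sqrt{m(s+m)}/R$. Choose $s_0$ so that this quantity is at least 6 for $s\ge s_0$. Each $s<s_0$ contributes $O(n^{-m/R})$ if a = 1, and $O(n^{-2})$ if a < 1. Each $s\in[s_0,\sqrt n]$ contributes $O(n^{-3})$. For large n, each larger s contributes at most $e^{-n^{1/4}/C}$.

(γ) L ≤ n/8, and a wait for b which begins in (n/8, n] has length at least $\lceil n^{3/4}\rceil$. By (15) with $x=\rho_s$, this has probability at most $ne^{-n^{1/4}/C}$.

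Consequently $D_n=\sum_{k<n}\Pr[G_k\text{ fails}]$ is bounded in cases (i) and (ii). In case (iii) it is at most of the order stated in the theorem.

On $G_n$, for large n, we have $N_b(k)\ge n^{1/5}$ throughout [n/2, n]. By Pinsker's inequality, the right endpoint of the interval of b is then at most $c_b+\zeta$. So b leads throughout [n/2, n], and its target there is 1−o(1). Its current wait began at most $\lceil n^{3/4}\rceil$ steps before n. Lemma 3(a),(b) now give $p_b(n)\ge1-\zeta$ on $G_n$, for all n beyond a constant $n_1$.

*Counting the choices of j ≠ b.* Each time $k\in[n_1,n)$ with $A_k=j$ is of at least one of four types.

1. $G_k$ fails. The mean number of these is at most $D_n$.
2. $G_k$ holds and $A_{k-1}=j$. Since $p_j(k)\le\zeta$, the mean number of these is at most $\zeta E[N_j(n)]$.
3. j is dormant and $A_{k-1}\ne j$. By Lemma 3(a), such a choice has conditional probability at most $\varphi_k$. The number of these in any interval [s, n) is therefore at most $\sum_{s\le k<n}\varphi_k+2V_n$. Here $V_n$ is the maximum modulus of the compensated counting process up to n, and $E[V_n]=O(\sqrt{\ln n})$ by Doob's inequality.
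4. $G_k$ holds and j is active. Then the interval of j reaches down to $c_b+\zeta$. Hence $N_j(k)\le K+f(k)/d$, where $d=\mathrm{kl}(c_j-\zeta,c_b+\zeta)$ and K is the index from which $|\hat c_{j,l}-c_j|\le\zeta$ always holds. By (2), $E[K]<\infty$.

Split the count at the last time s of type 4, taking $s=n_1$ if there is none. Uniformly in s ≤ n,

$$f(s)/d+\sum_{s\le k<n}\varphi_k\le(\max\{1/d,\theta_\infty\}+o(1))\ln n.$$

It follows that

$$(1-\zeta)E[N_j(n)]\le(\max\{1/d,\theta_\infty\}+o(1))\ln n+D_n.$$

This proves (iii). In cases (i) and (ii), $\theta_\infty$ equals 0 and 1 respectively. Letting ζ → 0 gives upper limits which match the lower bounds. •••

### II.3 Remarks

(i) Theorem III extends the characteristic time $T^*(c)$ of Garivier and Kaufmann [7], which is defined by $1/T^*(c)=\max_w\min_{j\ne b}I_j(w,c)$, the maximum being over probability vectors. They show that the maximizer $w^*$ is unique. By homogeneity, $T(\beta,c)\ge\beta T^*(c)$.

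If $\beta\le\mathrm{Li}_2(\min_jw_j^*)$, the path $tw^*$ is admissible and equality holds, so stubbornness costs no time to first order. If $\beta>\mathrm{Li}_2(w_b^*)$, the inequality is strict, because every admissible path has $x_b(t)\ge\ell(\beta)t$.

(ii) The new constant in Theorem IV(ii) concerns the actions with $\mathrm{kl}(c_j,c_b)>1$, which are the easiest to reject. The mechanism must sample them more often than the evidence requires, merely to remain able to return to them.

(iii) Our mechanisms know the levels and store estimates. We do not claim that they are absolutely expedient. The constants in Theorems I and II have not been optimized and may be large.

## III. COMPARISON WITH THE LINEAR SCHEME

Let R = 2. The $L_{RR}$ scheme multiplies the probability of the unchosen action by $1-g_0$ after a reward, and by $1-g_1$ after a penalty, where $0<g_1<g_0<1$. It is stubborn at level γ exactly when $g_1\ge\gamma$. The following bound uses Norman's method of exponential functions [12], and is included only for comparison.

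**Theorem V**

Let $g_1\ge\gamma$, and let $c=(1/2-\Delta,\,1/2)$ with $0<\Delta\le1/6$. Then the $L_{RR}$ scheme has $\mathrm{err}(c)\ge1/(1+e^{3\Delta/\gamma})$. For γ ≤ 1/2, its worst-case limiting excess penalty is at least γ/12.

**Proof :**

Let $\xi=p_1(n+1)-p_1(n)$. Given $\mathbf P(n)$, we have

$$|\xi|\le g_0,\qquad E[\xi]\le g_0\Delta p_1p_2,\qquad E[\xi^2]\ge g_0^2p_1p_2/2.$$

Put $\theta=6\Delta/g_0$. Since $e^{-y}\ge1-y+y^2/3$ for |y| ≤ 1, the process $e^{-\theta p_1(n)}$ is a submartingale with respect to the observed history. By [3, Theorem II], $p_1(n)$ converges almost surely to 0 or 1. Hence

$$\mathrm{err}+(1-\mathrm{err})e^{-\theta}\ge e^{-\theta/2},$$

which gives $\mathrm{err}\ge1/(1+e^{\theta/2})$. Since $g_0\ge\gamma$, the first assertion follows. The second follows on taking Δ = γ/3. •••

The error exponent of the linear scheme thus vanishes with Δ, whereas the optimal exponent is 0.5822… for every Δ. Likewise, the linear scheme guarantees at best an ε of order γ, whereas the optimal order is $e^{-0.2911\ldots/\gamma}$. The $L_{RR}$ results tabulated in [3] have γ = 0.01. At that level γ/12 is about $8\times10^{-4}$, while the exponential, without the constant factor of Theorem II, is about $2\times10^{-13}$.

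## IV. CONCLUSIONS

We have studied mechanisms which are obliged to reinforce every action they choose. Their limitations are governed by one quantity, namely the probability that an action, left to decay, is never chosen again. At a constant level this probability gives the least error, up to a factor depending on the environment. Its square root gives the least ε of ε-optimality, up to a factor depending on R. Its dependence on the current action probabilities gives the exact asymptotic trade-off between speed and accuracy. One updating rule, with suitable targets, attains all these limits, and also the regret limits for the fading levels of Theorem IV.

Two questions remain open. The first is how closely the limits can be approached by a continuous rule whose only memory is the action probability vector. The second is how the constants of Theorem II grow with the number of actions.
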